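\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\veps}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tan}{Tan}
\DeclareMathOperator{\spt}{spt}

\title[Existence of multiclass adversarial Bayes classifiers]{The existence problem for the multiclass adversarial Bayes classifier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Adversarial learning, Multiclass classification, Adversarial Bayes classifier, Generalized barycenter problem, Measurable independent sets}

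\begin{document}

\begin{abstract}
We study whether the adversarial $0$-$1$ risk, with attacks in closed balls of a norm on $\R^d$, has a minimizer among deterministic classifiers. Minimizers were known to exist for two classes, and for any number of classes if the learner may randomize. We settle the remaining case. For three or more classes, any norm and any positive budget, a deterministic minimizer exists for every data distribution if and only if $d\le 2$. In higher dimensions we prove existence for all but countably many budgets and, for smooth norms, whenever the atomless part of the data gives no mass to surfaces of codimension two. Examples show that both conditions are sharp. The proofs are phrased in terms of the dual potentials of the generalized barycenter problem of Garc\'ia Trillos, Jacobs and Kim.
\end{abstract}

\maketitle

\section{Introduction}

In this paper we determine when a multiclass classification problem has a best robust decision rule. Let $\|\cdot\|$ be a norm on $\X=\R^d$, let $\mu$ be the distribution of a pair $(x,i)$ consisting of a feature vector and a label in $[K]=\{1,\dots,K\}$, and let $\veps>0$. The problem of interest is
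\begin{equation}\label{eq:problem}
\inf_{h:\X\to[K]}\ \int \sup_{\|x'-x\|\le\veps}\one\{h(x')\neq i\}\,d\mu(x,i),
\end{equation}
where $h$ ranges over all Borel maps. We call such maps \emph{hard} classifiers, and a minimizer of \eqref{eq:problem} is an \emph{adversarial Bayes classifier}. When $\veps=0$ one obtains a minimizer by choosing a most likely label at each point. When $\veps>0$ the decisions at different points interact, and it is no longer clear that the infimum is attained.

For $K=2$ existence is well understood through the work of Awasthi, Frank and Mohri \cite{AFM}, Pydi and Jog \cite{PJ}, and Frank and Niles-Weed \cite{FNW}; Bungert, Garc\'ia Trillos and Murray \cite{BGM} treat attacks in open balls. For general $K$, Garc\'ia Trillos, Jacobs and Kim \cite{GJK2} proved that there is an optimal Borel \emph{probabilistic} classifier. With two classes, a level set of such a classifier solves \eqref{eq:problem}. With three classes this argument breaks down, because randomization can strictly lower the risk \cite{GJK,Dai,GH}. Problem \eqref{eq:problem} is then a maximum weight independent set problem, which has been studied for finitely supported data in \cite{Dai,GH} and for countably supported data in \cite{CC}. These works leave open whether \eqref{eq:problem} has a solution for general $\mu$ when $K\ge3$. We know of no earlier proof or counterexample.

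We show that the answer depends on the dimension and on nothing else:
\begin{quote}
\emph{For every $K\ge3$, every norm and every $\veps>0$, problem \eqref{eq:problem} has a solution for all $\mu$ if and only if $d\le2$.}
\end{quote}
In particular, existence fails for $\ell^2$ and $\ell^\infty$ attacks on $\R^3$ with three classes. Allowing universally measurable classifiers does not restore it. In our counterexamples hard classifiers come arbitrarily close to the optimal probabilistic risk, but they can only do so by oscillating more and more.

We phrase our arguments in the framework of \cite{GJK}. There the adversary's problem is rewritten as a \emph{generalized barycenter problem}, in which the classes are moved so as to fit under one measure of least total mass. The dual variables of that problem are functions of the unperturbed data, which we call potentials, and they are constrained only on groups of at most $K$ points. We use them in both directions. First, a minimizing sequence for \eqref{eq:problem} converges to a potential, on whose support distinct classes can interact only at distance exactly $2\veps$. In the plane these contacts form a bipartite graph once countably many points are removed, so the potential can be rounded. Second, in dimension three we arrange the contacts so that an optimal barycenter pairs the data along the orbits of an irrational rotation. Complementary slackness then forces every optimal potential to equal $1/2$, which no hard classifier can achieve.

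That an irrational rotation admits approximate, but no exact, measurable $2$-colorings is a classical fact of measurable combinatorics; see \cite{CK}, and \cite{Lac} for a related obstruction to measurable matchings. What is new here is that this obstruction can be realized by three classes in \emph{every} three-dimensional normed space, and that no obstruction of any kind exists in the plane.

\subsection{Outline of paper}
Section \ref{sec:prelim} fixes notation, recalls the generalized barycenter problem and states the main results. Section \ref{sec:potentials} gives one criterion for existence and one for nonexistence, both in terms of potentials. In section \ref{sec:proofs} we verify these criteria by geometric arguments. Section \ref{sec:examples} contains further examples, and section \ref{sec:conclusions} lists some remaining questions.

\section{Preliminaries}\label{sec:prelim}

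Let $\Z:=\X\times[K]$ and let $\mu$ be a Borel probability measure on $\Z$, extended to its completion. For $S\subseteq\Z$ we write $S_i:=\{x:(x,i)\in S\}$, and we set $\mu_i:=\mu(\cdot\times\{i\})$. The atomless part of $\mu$ is denoted by $\mu^c$, and the closed unit ball of $\X$ by $B$. A \emph{Lipschitz $k$-surface} is the image of a Lipschitz map $\R^k\to\X$; for $k=0$ it is a point. We say that $\mu^c$ vanishes on $E\subseteq\X$ if $\mu^c(E\times[K])=0$.

\subsection{Hard classifiers and conflicts}
The set of data points that a hard classifier $h$ classifies robustly is
\[
A_h:=\{(x,i): h=i \text{ on } x+\veps B\}.
\]
Its complement is analytic, so it is $\mu$-measurable. Problem \eqref{eq:problem} is equivalent to
\begin{equation}\label{eq:hard}
H_\mu(\veps):=\sup_h\mu(A_h).
\end{equation}
As in \cite{Dai,GH}, two points $(x,i)$ and $(x',j)$ \emph{conflict} if $i\neq j$ and $\|x-x'\|\le2\veps$. Conflicts are the edges of a graph on $\Z$, and a set containing no edge is called \emph{independent}.

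\begin{lemma}\label{lem:independent}
Every $A_h$ is independent. Conversely, for every $\mu$-measurable independent set $A$ there is a Borel classifier $h$ with $\mu(A_h)\ge\mu(A)$.
\end{lemma}

\begin{proof}
The midpoint of two conflicting points is within distance $\veps$ of both, which gives the first claim. For the second, take a $\sigma$-compact set $A'\subseteq A$ of the same measure. The sets $A'_i+\veps B$ are $\sigma$-compact and pairwise disjoint. Put $h=i$ on $A_i'+\veps B$ and $h=1$ elsewhere.
\end{proof}

\begin{remark}
Thus \eqref{eq:problem} has a solution if and only if there is a $\mu$-measurable independent set of largest measure. The first claim does not use measurability of $h$. Our counterexamples therefore exclude every map $h$ for which the integral in \eqref{eq:problem} is defined.
\end{remark}

\subsection{The generalized barycenter problem}
For attacks in closed balls, the problem introduced in \cite{GJK} is
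\begin{equation}\label{eq:barycenter}
B^*_\mu:=\inf\big\{\lambda(\X):\ \lambda\ge\widetilde\mu_i\ \text{ for all } i\in[K]\big\},
\end{equation}
where $\lambda$ is a positive measure and each $\widetilde\mu_i$ is obtained from $\mu_i$ by moving mass a distance at most $\veps$. A \emph{potential} is a $\mu$-measurable function $g:\Z\to[0,1]$ satisfying the constraints of the dual problem, namely
\begin{equation}\label{eq:potential}
\sum_{i\in I}g(x_i,i)\le1\quad\text{whenever } I\subseteq[K]\text{ and }\bigcap_{i\in I}(x_i+\veps B)\neq\emptyset .
\end{equation}
In particular, $g(z)+g(z')\le1$ whenever $z$ and $z'$ conflict. The indicator of a measurable independent set is a potential. A probabilistic classifier, that is, a Borel map $f$ from $\X$ to the probability simplex on $[K]$, defines the potential
\[
g_f(x,i):=\inf_{\|x'-x\|\le\veps}f_i(x'),
\]
and its robust accuracy is $\int g_f\,d\mu$. For any competitor in \eqref{eq:barycenter} we have $\int g_f\,d\mu\le\sum_i\int f_i\,d\widetilde\mu_i\le\lambda(\X)$. Hence
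\begin{equation}\label{eq:weak}
H_\mu(\veps)\le\sup_f\int g_f\,d\mu\le B_\mu^*.
\end{equation}
The second inequality is an equality \cite{GJK,GJK2}, although we will only need \eqref{eq:weak}.

\subsection{Main results}

\begin{theorem}\label{thm:main}
Let $K\ge3$, let $\veps>0$, and let $\|\cdot\|$ be any norm on $\R^d$.
\begin{enumerate}[label=\textup{(\arabic*)}]
\item If $d\le2$, then every $\mu$ has an adversarial Bayes classifier.
\item If $d\ge3$, then some compactly supported atomless $\mu$ has none. It can be chosen so that $H_\mu(\veps)=B^*_\mu=\frac12$, every optimal probabilistic classifier has $g_f=\frac12$ $\mu$-a.e., and $\one_{A_{h_n}}\to\frac12$ weakly in $L^2(\mu)$ along every minimizing sequence $(h_n)$ of \eqref{eq:problem}.
\end{enumerate}
\end{theorem}

The second result locates the failures in higher dimensions.

\begin{theorem}\label{thm:sufficient}
Let $d$, $K$ and the norm be arbitrary. Each of the following conditions implies that $\mu$ has an adversarial Bayes classifier at budget $\veps$.
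\begin{enumerate}[label=\textup{(\alph*)}]
\item The nonincreasing function $H_\mu$ is continuous at $\veps$. This holds for all but countably many $\veps$.
\item $\mu^c$ vanishes on all Lipschitz $(d-1)$-surfaces.
\item $d\ge2$, the norm is differentiable away from the origin, and $\mu^c$ vanishes on all Lipschitz $(d-2)$-surfaces.
\end{enumerate}
\end{theorem}

Condition (b) covers all mixtures of discrete and absolutely continuous distributions. In section \ref{sec:examples} we show that the exceptional budgets in (a) can include any countable set, and that $d-2$ cannot be lowered in (c).

\section{Potentials and hard classifiers}\label{sec:potentials}

\subsection{The limit of a minimizing sequence}
Hard classifiers need not converge, but their potentials do, and the limit remembers that it came from independent sets.

\begin{proposition}\label{prop:limit}
There are a Borel potential $g$ and a Borel set $S\subseteq\Z$ such that:
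\begin{enumerate}[label=\textup{(\roman*)}]
\item $\int_S g\,d\mu=H_\mu(\veps)$;
\item $\|x-x'\|\ge2\veps$ whenever $x\in S_i$, $x'\in S_j$ and $i\neq j$;
\item no atom of $\mu$ in $S$ conflicts with a point of $S$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take Borel independent sets $A^n$ with $\mu(A^n)\to H_\mu(\veps)$. Along a subsequence, $\one_{A^n}$ converges weakly in $L^2(\mu)$. By Mazur's lemma there are finite convex combinations $g_m$ of $\{\one_{A^n}:n\ge m\}$ that converge $\mu$-a.e.\ to the weak limit. Define $g:=\liminf_m g_m$ at every point of $\Z$. The constraints \eqref{eq:potential} are preserved by convex combinations and by lower limits, so $g$ is a Borel potential. Moreover, $\int g\,d\mu=H_\mu(\veps)$. Thus (i) holds for
\[
S:=\{g>0\}\cap\spt(g\mu).
\]

Suppose that two points of $S$ violate (ii). They have neighborhoods $U$ and $V$ in $\Z$ such that every point of $U$ conflicts with every point of $V$. We have $\mu(A^n\cap U)\to\int_Ug\,d\mu>0$, and likewise for $V$. Hence $A^n$ meets both sets for large $n$, a contradiction.

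At an atom $z$, weak convergence forces $\one_{A^n}(z)$ to be eventually constant, so $g(z)\in\{0,1\}$. If $z\in S$, then $g(z)=1$, and $g$ vanishes at every point that conflicts with $z$. This proves (iii).
\end{proof}

\subsection{A criterion for existence}
By (ii), the edges of the conflict graph on $S$ have length exactly $2\veps$. The next statement is the usual threshold rounding for bipartite graphs.

\begin{proposition}\label{prop:round}
Let $g$ and $S$ be as in \textbf{Proposition} \ref{prop:limit}. Suppose that $S'\subseteq S$ is Borel, that $\mu^c(S\setminus S')=0$, and that some Borel map $\chi:S'\to\{0,1\}$ takes different values at any two conflicting points. Then \eqref{eq:problem} has a solution.
\end{proposition}

\begin{proof}
By (iii) we may add to $S'$ all atoms that lie in $S$, extending $\chi$ arbitrarily. Then $\mu(S\setminus S')=0$. For $t\in(0,1)$ let
\[
A^t:=\{z\in S':\chi(z)=0,\ g(z)>t\}\cup\{z\in S':\chi(z)=1,\ g(z)>1-t\}.
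\]
Two conflicting points of $A^t$ would satisfy $g(z)+g(z')>1$. So $A^t$ is independent, and $\mu(A^t)\le H_\mu(\veps)$. Since
\[
\int_0^1\mu(A^t)\,dt=\int_Sg\,d\mu=H_\mu(\veps),
\]
equality holds for almost every $t$. We conclude by \textbf{Lemma} \ref{lem:independent}.
\end{proof}

\subsection{A criterion for nonexistence}
Let $R$ be an irrational rotation of a circle, and let $m$ be a Borel function on the circle with finitely many values, all of them odd positive integers. On $\Omega:=\{(t,n):n\in\mathbb Z,\ 0\le n<m(t)\}$ define
\[
T(t,n):=\begin{cases}(t,n+1)&\text{if } n+1<m(t),\\ (Rt,0)&\text{if }n+1=m(t).\end{cases}
\]
This is a bijection, and it preserves the normalized product of length and counting measure.

\begin{definition}
We call $\mu$ an \emph{odd tower} if it is the image of this measure under an injective Borel map $\Omega\to\Z$ such that, with $\Omega$ identified with its image,
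\begin{enumerate}[label=(T\arabic*)]
\item every $z\in\Omega$ conflicts with $Tz$;
\item there is an integer $M$ such that, whenever $z,z'\in\Omega$ conflict, $z'=T^kz$ for some odd $k$ with $|k|\le M$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:tower}
Let $\mu$ be an odd tower. Then $H_\mu(\veps)=B^*_\mu=\frac12$, and every potential with integral $\frac12$ equals $\frac12$ $\mu$-a.e. In particular, \eqref{eq:problem} has no solution. Moreover, $\one_{A_{h_n}}\to\frac12$ weakly in $L^2(\mu)$ along every minimizing sequence.
\end{proposition}

\begin{proof}
\textbf{Step 1: a barycenter.} Let $b(z)\in\X$ be the midpoint of the feature vectors of $z$ and $Tz$. The adversary sends half of the mass at $z$ to $b(z)$ and half to $b(T^{-1}z)$, which is allowed by (T1). The resulting measure $\widetilde\mu_i$ is the image under $b$ of the restriction of $\frac12\mu$ to
\[
\{z\text{ has label }i\}\cup\{Tz\text{ has label }i\},
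\]
because this union is disjoint. Hence $\lambda:=\frac12b_\#\mu$ dominates every $\widetilde\mu_i$, and $B_\mu^*\le\frac12$.

\textbf{Step 2: invariant functions.} Let $F$ be bounded and measurable, with $F\circ T=\pm F$ a.e. Since $m$ is odd, $F_0:=F(\cdot,0)$ satisfies $F_0\circ R=\pm F_0$, with the same sign. Comparing Fourier coefficients shows that $F_0$ is constant for the sign $+$ and zero for the sign $-$. The same then holds for $F$. In particular, $T$ is ergodic.

\textbf{Step 3: almost optimal sets.} We use Rokhlin's argument. Let $J\subseteq\Omega$ be a Borel set with $0<\mu(J)<\eta$, and let $\tau(z):=\min\{n\ge0:T^nz\in J\}$, which is finite a.e. Set
\[
A:=\{z\in\Omega:\ M\le\tau(z)<\infty,\ \tau(z)\text{ even}\}.
\]
If $z\in A$ and $0<k\le M$, then $\tau(T^kz)=\tau(z)-k$. So $A$ is independent by (T2). Since $T$ maps $\{\tau=n+1\}$ into $\{\tau=n\}$, the numbers $\mu(\tau=n)$ are nonincreasing. Therefore $\mu(\tau\text{ even})\ge\frac12$ and $\mu(A)\ge\frac12-M\eta$. Together with \eqref{eq:weak} and Step 1, this gives $H_\mu(\veps)=B^*_\mu=\frac12$.

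\textbf{Step 4: complementary slackness.} Suppose that $g$ is bounded, $g+g\circ T\le1$ a.e., and $\int g\,d\mu=\frac12$. Then
\[
0=\lambda(\X)-\int g\,d\mu=\frac12\int(1-g-g\circ T)\,d\mu .
\]
The integrand is nonnegative, so $F:=g-\frac12$ satisfies $F\circ T=-F$ a.e. By Step 2, $g=\frac12$ a.e. This applies to every potential with integral $\frac12$, which therefore cannot be an indicator. It also applies to every weak limit point of $\one_{A_{h_n}}$.
\end{proof}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:sufficient}}\label{sec:proofs}

After rescaling the norm, we assume throughout this section that $2\veps=1$.

\subsection{Existence}
For a unit vector $w$ let
\[
N(w):=\{\xi\in\X^*:\ \|\xi\|_*=1,\ |\xi(w)|=1\}.
\]
This set is nonempty, compact and symmetric, and $N(-w)=N(w)$. For $x\in E\subseteq\X$, let $\Tan(E,x)$ be the closed set of all limits of $(x_n-x)/\|x_n-x\|$, where $x_n\in E\setminus\{x\}$ and $x_n\to x$. We call $v$ a \emph{two-sided tangent} of $E$ at $x$ if both $v$ and $-v$ belong to $\Tan(E,x)$.

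We need three lemmas. The first is a form of the classical cone criterion for rectifiability; compare \cite[Chapter 15]{Mat}.

\begin{lemma}\label{lem:tangent}
Let $E\subseteq\X$ and $1\le k\le d$. Outside a countable union of Lipschitz $(d-k)$-surfaces, every $x\in E$ has the following property: each $k$-dimensional linear subspace contains a two-sided tangent of $E$ at $x$.
\end{lemma}

\begin{proof}
Fix a countable base for the topology of the unit sphere $\partial B$. Suppose that the property fails at $x$ for a subspace $L$. By compactness there is a finite union $\Gamma$ of basic open sets such that
\[
\overline\Gamma\cap\Tan(E,x)=\emptyset\qquad\text{and}\qquad L\cap\partial B\subseteq\Gamma\cup(-\Gamma).
\]
For some integer $n$, no $x'\in E$ with $0<\|x'-x\|<1/n$ has $(x'-x)/\|x'-x\|\in\Gamma$.

There are countably many pairs $(\Gamma,n)$. Fix one that occurs, together with one $k$-dimensional subspace $L$ as above. Split the corresponding points $x$ into countably many pieces of diameter less than $1/n$. The directions between points of one piece lie in the compact set $\partial B\setminus(\Gamma\cup(-\Gamma))$, which misses $L$. Hence the quotient map $\X\to\X/L$ is injective on the piece and has a Lipschitz inverse there. This inverse extends to a Lipschitz map on $\X/L\cong\R^{d-k}$.
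\end{proof}

\begin{lemma}\label{lem:normal}
Let $x\in E$ and $\|w\|=1$, and suppose that $\|x+w-x'\|\ge1$ for all $x'\in E$. If $v$ is a two-sided tangent of $E$ at $x$, then $\xi(v)=0$ for some $\xi\in N(w)$.
\end{lemma}

\begin{proof}
Suppose that the line $w+\R v$ meets the open unit ball. Replacing $v$ by $-v$ if necessary, we have $\|w-tv\|<1$ for some $t>0$. Choose $x+s_nv_n\in E$ with $s_n\downarrow0$ and $v_n\to v$. For large $n$ we have $\|w-tv_n\|<1$ and $s_n<t$, so $\|w-s_nv_n\|<1$ by convexity. This contradicts the hypothesis. Thus the line misses the open ball, and the Hahn--Banach theorem gives a functional of norm one that equals $1$ on the line.
\end{proof}

A \emph{walk} is a finite sequence of points $(x_l,i_l)$ in which consecutive points conflict. Its \emph{steps} are the vectors $x_l-x_{l-1}$.

\begin{lemma}\label{lem:color}
Let $S'\subseteq\Z$ be $\sigma$-compact. Suppose that the steps $w_1,\dots,w_n$ of every walk in $S'$ are unit vectors and satisfy
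\begin{equation}\label{eq:common}
N(w_1)\cap\dots\cap N(w_n)\neq\emptyset.
\end{equation}
Then some Borel map $\chi:S'\to\{0,1\}$ takes different values at any two conflicting points.
\end{lemma}

\begin{proof}
For $z\in S'$, let $\Xi(z)$ be the set of norm-one functionals that belong to $N(w)$ for every step $w$ of every walk in $S'$ starting at $z$. This compact set depends only on the connected component of $z$. It is nonempty by \eqref{eq:common} and compactness, since any finitely many edges of a component lie on a single walk.

A norm-one functional $\xi$ lies outside $\Xi(z)$ exactly when some walk from $z$ has a last step $w$ with $|\xi(w)|<1$. The set of such pairs $(z,\xi)$ is a countable union of projections of $\sigma$-compact sets. Hence the graph of $\Xi$ is Borel. Its sections are compact, so $\Xi$ is a Borel map into the space of nonempty compact sets \cite[Theorem 28.8]{Kec}. Composing it with a Borel selector on that space \cite[Theorem 12.13]{Kec} gives a Borel map $z\mapsto\xi_z\in\Xi(z)$ that is constant on components. For $z=(x,i)$ define
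\[
\chi(z):=\lfloor\xi_z(x)\rfloor\bmod 2 .
\]
Across an edge the number $\xi_z(x)$ changes by exactly $\pm1$, so $\chi$ changes.
\end{proof}

In the next two proofs, $g$ and $S$ are those of \textbf{Proposition} \ref{prop:limit}. By (ii), if $(x,i)$ and $(x+w,j)$ are conflicting points of $S$, then $\|w\|=1$ and \textbf{Lemma} \ref{lem:normal} applies with $E=S_i$.

\begin{proof}[Proof of \textbf{Theorem} \ref{thm:main} (1)]
We find a countable set $D\subseteq\X$ such that \eqref{eq:common} holds for all walks in $S\setminus(D\times[K])$. This is enough: we then take a $\sigma$-compact subset $S'$ of the latter set with $\mu^c(S\setminus S')=0$, and apply \textbf{Lemma} \ref{lem:color} and \textbf{Proposition} \ref{prop:round}.

For $d=1$ all the sets $N(w)$ coincide, and we take $D=\emptyset$. Let $d=2$. Call a unit vector $w$ a \emph{corner} if $N(w)$ has more than two elements. A planar convex body has at most countably many corners. For $n\ge0$, labels $i_0,\dots,i_n$ and corners $c_1,\dots,c_n$, consider
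\begin{equation}\label{eq:E}
E:=\{x:\ x+c_1+\dots+c_l\in S_{i_l}\ \text{ for } 0\le l\le n\}.
\end{equation}
There are countably many such sets. By \textbf{Lemma} \ref{lem:tangent} with $k=2$, there is a countable set $D$ such that each of them has a two-sided tangent at each of its points outside $D$.

Take a walk in $S\setminus(D\times[K])$, and cut it into blocks by deleting the steps that are not corners. A block may consist of one point. Let $(x_0,i_0),\dots,(x_n,i_n)$ be a block and let $E$ be the corresponding set \eqref{eq:E}. Then $E$ has a two-sided tangent $v$ at $x_0$. Since $E+(x_l-x_0)\subseteq S_{i_l}$, the same vector $v$ is a two-sided tangent of $S_{i_l}$ at $x_l$ for every $l$.

In the plane, exactly one pair $\pm\xi$ of norm-one functionals vanishes on $v$. By \textbf{Lemma} \ref{lem:normal}, this pair lies in $N(w)$ for every step $w$ of the block, and also for the deleted steps on either side of it. If $w$ is a deleted step, then $N(w)$ consists of a single pair. Neighboring blocks therefore have the same pair $\pm\xi$, and \eqref{eq:common} follows.
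\end{proof}

\begin{proof}[Proof of \textbf{Theorem} \ref{thm:sufficient}]
(a) By (ii), $S$ is independent for every budget smaller than $\veps$. By continuity, $\mu(S)\le H_\mu(\veps)=\int_Sg\,d\mu$. So $g=1$ a.e.\ on $S$, and the independent set $S\cap\{g=1\}$ has measure $H_\mu(\veps)$.

(b) Suppose that $(x,i)\in S$ conflicts with $(x+w,j)\in S$. By \textbf{Lemma} \ref{lem:normal}, the line $\R w$ contains no two-sided tangent of $S_i$ at $x$. By \textbf{Lemma} \ref{lem:tangent} with $k=1$, all such $x$ lie in countably many Lipschitz $(d-1)$-surfaces. Removing these surfaces leaves no conflicts, and \textbf{Proposition} \ref{prop:round} applies.

(c) Now $N(w)=\{\pm\xi_w\}$ for every unit vector $w$. Suppose that $(x,i)\in S$ has two edges in $S$, with steps $w$ and $w'$, such that $N(w)\neq N(w')$. All two-sided tangents of $S_i$ at $x$ lie in $\ker\xi_w\cap\ker\xi_{w'}$, which has codimension two. A complementary plane contains none of them. By \textbf{Lemma} \ref{lem:tangent} with $k=2$, all such $x$ lie in countably many Lipschitz $(d-2)$-surfaces. Choose a $\sigma$-compact set $S'\subseteq S$ that avoids these surfaces and has $\mu^c(S\setminus S')=0$. Along any walk in $S'$ the set $N(w)$ is constant. We conclude by \textbf{Lemma} \ref{lem:color} and \textbf{Proposition} \ref{prop:round}.
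\end{proof}

\subsection{Nonexistence: the Euclidean norm}\label{sec:euclid}
In three dimensions a chain of contacts can turn and close up. We build a closed pipe with mitred joints, and use the familiar fact that the cross-section of such a pipe can return rotated.

\begin{proposition}\label{prop:euclid}
Euclidean $\R^3$ carries an odd tower with three labels, supported on finitely many smooth closed curves. Any two of its points with different labels are at distance at least $1$.
\end{proposition}

\begin{proof}
\textbf{Step 1: the curves.} Consider the pentagon with vertices
\begin{gather*}
P_0=P_5=(0,0,0),\quad P_1=(40,0,0),\quad P_2=(40,0,10),\\
P_3=(0,30,10),\quad P_4=(0,30,0).
\end{gather*}
Its sides $[P_{j-1},P_j]$ have lengths $40,10,50,10,30$ and directions
\[
t_1=e_1,\quad t_2=e_3,\quad t_3=(-\tfrac45,\tfrac35,0),\quad t_4=-e_3,\quad t_5=-e_2 .
\]
Put $t_6:=t_1$. Adjacent sides are perpendicular, and nonadjacent sides are at distance at least $10$. Around each point of a side at distance $\frac12,\frac32,\frac52,\dots$ from its initial vertex, place the circle of radius $\rho=\frac1{20}$ perpendicular to that side. This gives $140$ circles. Two points on consecutive circles of side $j$ are at distance at least $1$, with equality exactly when they differ by $t_j$.

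Let $\Pi_j$ be the plane through $P_j$ with normal $t_j+t_{j+1}$, and let $\sigma_j$ be the reflection in it. Its linear part
\[
\bar\sigma_jv=v-\langle v,t_j+t_{j+1}\rangle(t_j+t_{j+1})
\]
sends $t_j$ to $-t_{j+1}$. So $\sigma_j$ maps the last circle $C$ of side $j$ onto the first circle $C'$ of side $j+1$.

For $x\in C$, let $Q_x$ be the open half-plane through $x$ bounded by the axis of $C$. The set $Q_x\cap\Pi_j$ is a ray starting at $P_j$. Since $\|x-P_j\|<1$, this ray has exactly one point $y(x)$ at distance $1$ from $x$. The map $y$ is smooth and injective, and we call its image the \emph{joint} at $P_j$. For any point of $Q_x$, the unique nearest point of $C$ is $x$. Thus $x$ is the only point of $C$ within distance $1$ of $y(x)$. By symmetry, $\sigma_jx$ is the only such point of $C'$.

With the five joints we have $145$ curves in cyclic order. Let $T$ map each curve to the next one, by $x\mapsto x+t_j$ along a side and by $x\mapsto y(x)\mapsto\sigma_jx$ at a vertex. Give label $3$ to the circle $C_0$ centered at $(\frac{41}2,0,0)$, and label the other curves alternately $1$ and $2$. Then (T1) holds.

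\textbf{Step 2: there are no other conflicts.} Nonconsecutive circles of one side are at distance at least $2$. The two circles $C,C'$ next to a joint are disjoint and have the same label. Any other two circles on adjacent sides are at distance at least $\sqrt{5/2}-2\rho>1$. A circle of side $j$ or $j+1$ other than $C$ and $C'$ is at distance at least $\frac{3}{2\sqrt2}-\rho>1$ from $\Pi_j$, and hence from the joint at $P_j$. Each joint lies within distance $2$ of its vertex, so all remaining pairs of nonconsecutive curves are at distance at least $6$. Thus the curves are disjoint, and (T2) holds with $M=1$.

\textbf{Step 3: the return map.} In coordinates centered at the center of $C_0$, the map $T^{145}$ acts on $C_0$ as $\bar\sigma_5\cdots\bar\sigma_1$. This isometry has determinant $-1$ and sends $e_1$ to $-e_1$, so it restricts to a rotation of $e_1^\perp$. The successive images of $e_3$ are
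\[
-e_1,\quad\tfrac1{25}(-9,-12,-20),\quad\tfrac1{25}(7,-24,0),\quad\tfrac1{25}(7,0,24),\quad\tfrac1{25}(0,7,24).
\]
The angle $\theta$ of the rotation therefore satisfies $2\cos\theta=48/25$. This is not an algebraic integer, so $\theta/\pi$ is irrational. The average of the images of the uniform measure on $C_0$ under $T^0,\dots,T^{144}$ is an odd tower with $m\equiv145$.
\end{proof}

\subsection{Nonexistence: all other norms}
A general norm has no reflections to work with. Instead we use parallel segments, and let the non-Euclidean shape of the ball produce the rotation. Two classical theorems are needed.
\begin{itemize}
\item The directions of the line segments in the boundary of a convex body in $\R^3$ form a null subset of the sphere (Ewald, Larman and Rogers \cite{ELR}).
\item If every two-dimensional subspace of a real three-dimensional normed space is the range of a projection of norm one, then the norm comes from an inner product (Kakutani \cite{Kak}).
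\end{itemize}

Fix a norm on $\R^3$ that does not come from an inner product. There is a direction $u$ that is parallel to no segment of $\partial B$ and does not span the kernel of any norm-one projection. Indeed, otherwise a dense set of lines, and by compactness every line, would be the kernel of a norm-one projection. The adjoints would be norm-one projections onto all the planes of the dual space, contradicting Kakutani's theorem.

Write $\R^3=\R^2\times\R$ with $u=(0,1)$, and equip $\R^2$ with the norm
\[
|p|:=\min_{s\in\R}\|(p,s)\|.
\]
By the first property of $u$, the minimum is attained at a unique $s=\vp(p)$. The function $\vp$ is continuous, and $\vp(tp)=t\vp(p)$ for all real $t$. It is not additive, since otherwise $(p,s)\mapsto(p,\vp(p))$ would be a norm-one projection with kernel $\R u$. Uniqueness of the minimizer gives
\begin{align}
&\text{if }|p|=1,\text{ then }\ \|(p,s)\|\le1\iff s=\vp(p);\label{eq:F1}\\
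&\text{if }|p+q|=|p|+|q|,\text{ then }\ \vp(p+q)=\vp(p)+\vp(q).\label{eq:F2}
\end{align}
For \eqref{eq:F2}, note that $\|(p+q,\vp(p)+\vp(q))\|\le|p|+|q|$.

Define the \emph{shift} of an oriented planar triangle $v_0v_1v_2$ to be
\[
\vp(v_1-v_0)+\vp(v_2-v_1)+\vp(v_0-v_2).
\]
By \eqref{eq:F2}, the shift vanishes if one side length is the sum of the other two. Here and below, planar lengths are measured with $|\cdot|$.

\begin{lemma}\label{lem:triangles}
There are two nondegenerate oriented triangles with integer side lengths and odd perimeters whose shifts are $\alpha>0$ and $-\beta<0$, with $\alpha/\beta$ irrational.
\end{lemma}

\begin{proof}
Let $\Phi(p,q)$ be the shift of the triangle $0pq$, and let $F(p,q):=(|p|,|q|,|q-p|)$. Since $\vp$ is not additive, $U:=\{\Phi\neq0\}$ is a nonempty open cone. On $U$, all three triangle inequalities are strict.

\textbf{Step 1: integer sides.} Choose $(p,q)\in U$ such that $|\cdot|$ is differentiable at $p$, $q$ and $q-p$; almost every point qualifies. The three differentials $\xi_1,\xi_2,\xi_3$ have norm one, and the derivative of $F$ at $(p,q)$ is
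\[
(a,b)\mapsto(\xi_1(a),\xi_2(b),\xi_3(b-a)).
\]
If this map were not onto, then $\xi_1$ and $\xi_2$ would both equal $\pm\xi_3$. This would give $|q-p|=\xi_3(q)-\xi_3(p)=\pm|q|\pm|p|$, which is excluded. So the derivative has a right inverse $G$, and
\[
F((p,q)+Gy)=F(p,q)+y+o(y)\qquad\text{as }y\to0 .
\]
By Brouwer's fixed point theorem, $F(U)$ contains a neighborhood of $F(p,q)$. Being a cone, $F(U)$ then contains arbitrarily large balls. In particular, it contains an integer point $(n_1,n_2,n_3)$ with odd sum.

\textbf{Step 2: an interval of shifts.} Let
\[
W:=\{(p,q):F(p,q)=(n_1,n_2,n_3),\ \det(p,q)>0\},
\]
with the plane oriented so that $W$ meets $U$. No collinear triple has these side lengths, so $W$ is compact. We claim that it is connected.

Fix $p$ with $|p|=n_1$. Let $q$ run along the half of $\{|q|=n_2\}$ where $\det(p,q)\ge0$, from the direction of $p$ to that of $-p$. Then $|q-p|$ goes from $|n_1-n_2|<n_3$ to $n_1+n_2>n_3$. It does so monotonically, by the monotonicity lemma of normed planes \cite{MSW}, whose proof we recall. If $q$ precedes $q'$ in the interior of this arc, the ray through $q$ meets $[p,q']$ at a point $r$, and $|r-q|=\big||r|-n_2\big|\le|r-q'|$. Hence
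\[
|p-q|\le|p-r|+|r-q'|=|p-q'|.
\]
Thus $(p,q)\mapsto p$ maps the compact set $W$ onto the connected curve $\{|p|=n_1\}$ with connected fibers, which proves the claim.

The map $(p,q)\mapsto(-p,-q)$ preserves $W$ and changes the sign of $\Phi$. Hence $\Phi(W)$ contains an open interval around $0$, in which we choose $\alpha$ and $-\beta$.
\end{proof}

\begin{proposition}\label{prop:noneuclid}
Every non-Euclidean three-dimensional normed space carries an odd tower with three labels, supported on finitely many parallel segments.
\end{proposition}

\begin{proof}
\textbf{Step 1: a planar figure eight.} Let $\Delta_1$ and $\Delta_2$ be the triangles of \textbf{Lemma} \ref{lem:triangles}. Choose a linear functional that takes distinct values at the vertices of each. Translate the triangles so that its minimum on $\Delta_1$ and its maximum on $\Delta_2$ are attained at the origin. They then meet only at this common vertex. Dilate both by a large odd integer $L$. The properties in the lemma are preserved, and we keep the names $\alpha$ and $-\beta$ for the new shifts.

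Subdivide all sides into steps of length one. Following the orientation of $\Delta_k$, we obtain \emph{marked points}
\[
0=p_0^k,\ p_1^k,\ \dots,\ p^k_{m_k}=0,\qquad m_k\text{ odd}.
\]
On each triangle, give label $3$ to one marked point nearest to the midpoint of the side opposite the origin. Give label $1$ to the origin, and alternate the labels $2$ and $1$ along each of the four arcs leading from the origin to a point with label $3$. Consecutive marked points then have different labels.

Let $p,p'$ be marked points with different labels and $|p-p'|\le1$. We claim that, if $L$ is large, then after possibly exchanging them,
\begin{equation}\label{eq:near}
p=v+(j+1)a,\qquad p'=v+jb,\qquad |p-p'|=1 .
\end{equation}
Here $v$ is a marked point, $a$ and $b$ are unit steps from $v$ along sides, and $0\le j\le j_0$ with $j_0$ independent of $L$. Moreover, no marked point of $[v,p]\cup[v,p']$ other than $v$ is the origin.

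If $p$ and $p'$ lie on a common side, they are consecutive. We then arrange that $p\neq0$ and take $v=p'$ and $j=0$. Otherwise they lie on two sides with a common vertex $v$, because the distance between disjoint sides grows linearly in $L$. Write $p=v+ia$ and $p'=v+jb$, where $i\ge j\ge1$ and $a\neq b$ are the unit directions of these sides. We have $|ia-jb|\ge c(i+j)$ for a constant $c>0$ independent of $L$, so $i+j\le1/c$. For large $L$, the path from $p$ through $v$ to $p'$ therefore contains no label $3$ and no other vertex. Labels alternate along it, so $i-j$ is odd. Now
\[
1\ge|ia-jb|\ge i-j\ge1,
\]
and the claim follows.

In \eqref{eq:near} we have $|(p-p')+jb|=j+1=|p-p'|+|jb|$. So \eqref{eq:F2} gives
\begin{equation}\label{eq:height}
\vp(p-p')=(j+1)\vp(a)-j\vp(b).
\end{equation}

\textbf{Step 2: the lift.} Let $I_1:=[0,\beta)$ and $I_2:=[\beta,\alpha+\beta)$. For $t\in I_k$ and $0\le n\le m_k$ define
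\[
x_n(t):=\Big(p_n^k,\ t+\sum_{l=1}^n\vp(p^k_l-p^k_{l-1})\Big)\in\R^3,
\]
and give this point the label of $p_n^k$. Then $x_{m_k}(t)=x_0(Rt)$, where $Rt=t+\alpha$ on $I_1$ and $Rt=t-\beta$ on $I_2$. This map $R$ is the rotation by $\alpha$ of the circle $\R/(\alpha+\beta)\mathbb Z$, and it is irrational. Put $m:=m_k$ on $I_k$. The map $(t,n)\mapsto x_n(t)$ is injective on $\Omega$, and (T1) follows from \eqref{eq:F1}.

To check (T2), let $x=(p,s)$ and $x'=(p',s')$ be conflicting points of $\Omega$. Then $|p-p'|\le\|x-x'\|\le1$, so we may assume \eqref{eq:near}. By \eqref{eq:F1} and \eqref{eq:height},
\[
s-(j+1)\vp(a)=s'-j\vp(b).
\]
Following the orbit of $x$ for $j+1$ steps, either forward or backward, leads to the point $(v,s-(j+1)\vp(a))$. Following the orbit of $x'$ for $j$ steps leads in the same way to $(v,s'-j\vp(b))$. These two points coincide. Hence $x'=T^{\pm(j+1)\pm j}x$, and (T2) holds with $M=2j_0+1$.
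\end{proof}

\begin{proof}[Proof of \textbf{Theorem} \ref{thm:main} (2)]
Restrict the norm to any three-dimensional subspace. By \textbf{Proposition} \ref{prop:euclid} or \textbf{Proposition} \ref{prop:noneuclid}, this subspace carries a compactly supported odd tower with labels in $\{1,2,3\}$. Conflicts depend only on distances and labels, so the same measure is an odd tower in $\R^d\times[K]$. All the assertions now follow from \textbf{Proposition} \ref{prop:tower} and \eqref{eq:weak}.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Three circles}
With one more dimension, the Euclidean counterexample becomes very simple. Let $\X=\mathbb C^2$ and $\omega=e^{2\pi\mathrm i/3}$. For $j=1,2,3$, let class $j$ have mass $\frac13$ and be uniformly distributed on the Hopf circle
\[
x_j(s):=e^{\mathrm is}(\sqrt3,\omega^j).
\]
Write $3+\omega=\sqrt7e^{\mathrm i\theta}$. With indices taken modulo $3$,
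\[
\|x_j(s)-x_{j+1}(t)\|^2=8-2\sqrt7\cos(t-s+\theta).
\]
If $(2\veps)^2=8-2\sqrt7$, the conflicts are exactly the pairs $x_j(s)$, $x_{j+1}(s-\theta)$. Since $2\cos2\theta=11/7$ is not an algebraic integer, the rotation by $-3\theta$ is irrational. So $\mu$ is an odd tower with $m\equiv3$, and it has no adversarial Bayes classifier.

This should be compared with the three-point example in \cite[section 5.2]{GJK}. For three equally weighted points that conflict in pairs but have no common perturbation, $H_\mu(\veps)=\frac13$ is attained and is smaller than $B_\mu^*=\frac12$. Here the triangle of conflicts never closes. The gap disappears, and so does the minimizer.

\subsection{Codimension two is sharp}
Let $d\ge3$, and take the Euclidean norm with $2\veps=1$. Let $\nu$ be the product of the measure $\mu$ of \textbf{Proposition} \ref{prop:euclid} with Lebesgue measure on $[0,1]^{d-3}$. It has a density on finitely many smooth surfaces of dimension $d-2$, so it vanishes on all Lipschitz $(d-3)$-surfaces.

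Two points of its support conflict exactly when their first three coordinates conflict and the others agree. Every three-dimensional slice of a Borel independent set $A$ is independent, and so has $\mu$-measure strictly less than $\frac12$. Hence $\nu(A)<\frac12$. Product sets show that $H_\nu(\veps)=\frac12$. Thus \textbf{Theorem} \ref{thm:sufficient} (c) is false with $d-3$ in place of $d-2$.

\subsection{Countably many bad budgets}
Let $d\ge3$ and $K\ge3$, let the norm be arbitrary, and let $(\veps_n)_{n\ge1}$ be any sequence of positive numbers. For each $n$, take a measure $\mu^n$ given by \textbf{Theorem} \ref{thm:main} (2) for the budget $\veps_n$. Translate it so that its support is at distance greater than $2\max_{l\le n}\veps_l$ from all the earlier supports, and set $\mu:=\sum_n2^{-n}\mu^n$.

At budget $\veps_n$, the support of $\mu^n$ has no conflict with the other supports. An optimal independent set for $\mu$ would therefore restrict to an optimal one for $\mu^n$, which is impossible. In particular, a single distribution can lack an adversarial Bayes classifier at every positive rational budget.

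\section{Conclusions and future directions}\label{sec:conclusions}

We have determined the finite-dimensional normed spaces in which the multiclass adversarial Bayes classifier always exists. They are the spaces of dimension one and two. In higher dimensions, a statement about all distributions has to be formulated with minimizing sequences or with probabilistic classifiers. The same applies to surrogate losses. If the minimizing sequences of a surrogate risk always decode to minimizing sequences of \eqref{eq:problem}, then that surrogate risk has no minimizer on an odd tower.

Two questions remain. First, we do not know whether differentiability can be dropped from \textbf{Theorem} \ref{thm:sufficient} (c) when $d\ge3$; the $\ell^\infty$ norm is the main case of interest. Our planar argument uses that there are only countably many corners, and this has no analogue in higher dimensions.

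Second, odd towers have $H_\mu(\veps)=B_\mu^*$, although no optimal probabilistic classifier can be replaced by a hard one. It would be useful to recognize directly from an optimal barycenter when the two values agree, and when in addition a hard classifier attains them.

\end{document}
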